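# Uniformly Stable Sampling of Pulse Streams Near the Rate of Innovation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum of K echoes of a known pulse has 2K degrees of freedom. Because the delays range over a continuum, generic embedding arguments ask for 4K linear samples, while the classical low-pass schemes near 2K samples can be exponentially ill-conditioned. We show that (2+ε)K linear samples suffice for stable sampling, in the L² norm of the signal, with a stability ratio independent of K. The delays must lie in an interval of length O(K), but they need not be separated. The result holds for two classes of pulses with regularly decaying spectra, which include the sinc, raised-cosine, Gaussian and Lorentzian pulses. We also prove two converses. For the sinc pulse and a delay interval of length at least 4K, every real sampling operator with exactly 2K samples has stability ratio at least 2^K. For monotone spectra that decay like exp(−o(log² ω)), no scheme with O(K) samples has a bounded ratio, and the exponent 2 is sharp. The sampling operator is a filter followed by a random projection. We do not give a fast reconstruction algorithm.**

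***Index Terms*—sampling, union of subspaces, finite rate of innovation, stability, Tchebycheff systems, off-grid compressed sensing.**

## I. Introduction

The theory of finite rate of innovation [1], [2] aims to sample a signal at the rate of its free parameters, however large its bandwidth. Its basic model is a stream of echoes

$$x(t)=\sum_{i=1}^K c_i\,\phi(t-t_i),\qquad 0\le t_i<L, \tag{1}$$

with a known pulse φ and unknown amplitudes and delays. Lu and Do [3] treated such models as unions of subspaces. They showed that at least 2K linear samples are needed, and that the schemes meeting this bound are the Tchebycheff systems. They also defined stable sampling, measured by a ratio κ, and asked for optimal sampling functions. Their general existence result covers only countable unions and does not give stability. The following models are uncountable unions.

*Example 1 (Filtered Diracs):* If φ is the sinc pulse, then (1) is a stream of Diracs observed through an ideal low-pass filter, and L counts Nyquist intervals.

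*Example 2 (Line spectra):* The Fourier transform of Example 1 is a sum of K sinusoids with arbitrary real frequencies, observed on a finite window.

*Example 3 (Overlapping peaks):* Gaussian and Lorentzian pulses model ultrasound echoes and spectral lines, many of which may overlap.

We ask whether these signals can be sampled near their rate of innovation with a stability that does not deteriorate as the record grows.

The classical schemes keep a few low-frequency coefficients. Their sensitivity to noise is well documented [4], [5]. When L/K is large, they are exponentially ill-conditioned even for delays on the Nyquist grid [6], [7]. For delays on a grid the union of subspaces is finite, and random projections can be analyzed by a union bound [8], [9]. Spatial coupling gives efficient recovery at the optimal rate for typical signals on a grid [10].

Off the grid, differences of two signals (1) form a set of dimension 4K. General position arguments therefore use 4K samples [11], and the general theory of stable embeddings uses a multiple of this dimension [12]. Convex programming works with O(K log K log L) samples for separated delays with random signs [13]. Without separation, there are methods using O(K log² L) random projections [14] or poly(K, log L) point samples [15]. To our knowledge, none of these results gives a ratio independent of K with fewer than 4K samples when L/K is a large constant.

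Our main result is Theorem 2. For the pulses of Section II-B, every ε > 0 and every fixed bound on L/K, there is a sampling operator with

$$N\le(2+\varepsilon)K \quad\text{and}\quad \kappa \text{ bounded independently of } K.$$

One operator serves all delays and amplitudes. Theorem 4 shows that ε cannot be zero, because the real Tchebycheff systems identified in [3] are all exponentially unstable once L/K is large enough. Theorem 3 shows that the required decay of the spectrum is nearly the weakest possible.

Three ideas in the proof have precedents. Shrinking a family of spans before projecting it is how [16] constructs k-regular maps, without a bound on conditioning. Combining a union bound with a small-ball estimate is familiar from [9]. Describing point sets by local moments comes from the fast multipole method [17]. The new step is to shrink the whole family of subspaces by a filter whose condition number is independent of K.

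Section II formulates the problem. Section III gives a sufficient condition for stable sampling. Sections IV and V verify it for the two classes of pulses. Section VI gives lower bounds near 2K samples, and Section VII concludes.

## II. Problem Formulation

### A. Framework

Let φ ∈ L²(ℝ) be real and nonzero. Let $\mathcal X_{K,L}$ be the set of signals (1) with real amplitudes. A sampling operator with N samples is a map $Ax=(\langle x,\psi_n\rangle)_{n=1}^N$ with real $\psi_n\in L^2(\mathbb R)$.

*Definition 1 (Stable sampling [3]):* The operator A is *stable* for $\mathcal X_{K,L}$ if there are $0<\alpha\le\beta<\infty$ such that

$$\alpha\|x_1-x_2\|^2\le\|Ax_1-Ax_2\|^2\le\beta\|x_1-x_2\|^2 \tag{2}$$

for all $x_1,x_2\in\mathcal X_{K,L}$. Its *stability ratio* κ is the least possible value of β/α.

This definition concerns the waveform. Without separation, no scheme can recover the individual delays stably.

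We write $j=\sqrt{-1}$ and $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$. Logarithms are natural. The letter C denotes absolute constants unless stated otherwise.

### B. Two Classes of Pulses

A *weight* is a measurable function from (0,∞) to [0,∞) that is not almost everywhere zero. The type of a pulse is the type of its weight $v=|\hat\phi|$.

*Definition 2 (Type A):* A weight v has *type A* if for every b > 0 there is a finite constant Θ(b) such that

$$v(\omega')\le\Theta(b)\,e^{-b(\omega'-\omega)}v(\omega),\qquad 0<\omega\le\omega'. \tag{3}$$

We take Θ(b) minimal, so it is nondecreasing in b.

Every nonincreasing spectrum supported in (0,Ω] has type A, with $\Theta(b)\le e^{b\Omega}$. This includes the sinc and raised-cosine pulses. The Gaussian $v=e^{-\omega^2/2}$ has $\Theta(b)\le e^{b^2/2}$.

*Definition 3 (Type B):* A weight v has *type B* if two conditions hold. First, $v^2$ lies between two positive multiples of $\int e^{-2y\omega}\,dW(y)$, for some finite positive measure W on (0,∞). Second, for some γ > 0 and $C_v<\infty$,

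$$v(2\omega)\le C_v\exp(-\log^{1+\gamma}\omega)\,v(\omega),\qquad\omega\ge1. \tag{4}$$

The first condition holds whenever $v^2$ is bounded and completely monotone [18]. Thus $v=\exp(-\omega^a)$ has type B for 0 < a ≤ 1. So do the Lorentzian and hyperbolic secant pulses.

### C. Geometrical Viewpoint

The differences in (2) fill a union of 2K-dimensional subspaces indexed by 2K delays. The count 4K pays for both the dimensions and the delays.

Now pass the signals through a filter that favors low frequencies. If its gain is bounded above and below, it changes κ by only a bounded factor. However, it makes the pulse look much wider than the average spacing of the echoes. Each subspace then depends, up to a small angle, on only a few statistics of each group of delays.

The whole family is therefore close to $e^{\theta K}$ subspaces, where θ is as small as we wish. A random projection can handle such a family with few extra samples. The next sections make this precise, including for large clusters of delays.

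## III. A Condition for Stable Sampling

### A. Definitions

Let τ be a multiset of k points in [0,L). Let $\mathcal D_\tau$ be the real span of the distributions $\delta^{(r)}(\cdot-t)$, where t ∈ τ and r is less than the multiplicity of t. This space has dimension k. We say that its elements have *degree k*. A difference of two distributions of degree k has degree 2k.

For a weight g, regard $\mathcal H_g=L^2((0,\infty),g^2d\omega)$ as a real Hilbert space, and put

$$\|\mu\|_g^2=\int_0^\infty|\hat\mu(\omega)|^2g(\omega)^2\,d\omega .$$

We identify μ with $\hat\mu$ and write $\mathcal S_\tau=\mathcal D_\tau\cap\mathcal H_g$. A bounded linear map $G:\mathcal H_g\to\mathbb R^N$ has *ratio κ in degree k* if the values of $\|G\mu\|^2/\|\mu\|_g^2$ are positive and lie within a factor κ of each other. Here μ ranges over all nonzero elements of $\mathcal H_g$ of degree k.

For $v=|\hat\phi|$ we have $\|\phi*\mu\|^2=\pi^{-1}\|\mu\|_v^2$. If g is at most a constant times v, then

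$$Ax=G(\hat x/\hat\phi) \tag{5}$$

is a sampling operator, where the quotient is set to zero wherever $\hat\phi$ vanishes. If v ≤ g ≤ Θv and G has ratio κ in degree 2K, then A has stability ratio at most Θ²κ for $\mathcal X_{K,L}$.

*Definition 4 (Thin weight):* A weight g is *(η,θ)-thin from degree k* if the following holds for every k′ ≥ k. There is a set $\mathcal N_{k'}$ of at most $e^{\theta k'}$ multisets of size k′ such that every $\mu\in\mathcal H_g$ of degree k′ is within distance $\eta\|\mu\|_g$ of some $\mathcal S_\sigma$ with $\sigma\in\mathcal N_{k'}$.

### B. From Thin Weights to Sampling Operators

We use two facts about an N × k matrix Z with independent standard Gaussian entries. For t > 0, by [19, Theorem II.13],

$$\mathbb P\{\|Z\|>\sqrt N+\sqrt k+t\}\le e^{-t^2/2}. \tag{6}$$

If N = k + R with k ≥ 2 and R ≥ 0, then for s > 0, by [20, Proposition A.3],

$$\mathbb P\Big\{\sigma_{\min}(Z)\le \frac{s(R+1)}{e\sqrt N}\Big\}\le s^{R+1}. \tag{7}$$

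*Proposition 1:* Let k ≥ 2 and 1 ≤ R ≤ k be integers, and put q = k/R. Suppose that g is (η,θ)-thin from degree k, with

$$\eta\le10^{-3}q^{-2},\qquad\theta\le q^{-1}\log(eq).$$

Then some $G:\mathcal H_g\to\mathbb R^{k+R}$ has ratio at most $10^4q^4$ in degree k.

*Proof:* Put N = k + R and $k_n=2^nk$. Let V be the finite-dimensional span of the spaces $\mathcal S_\sigma$, $\sigma\in\mathcal N_k$. Let G be the orthogonal projection onto V, followed by a standard Gaussian map into $\mathbb R^N$.

The projection of a subspace of dimension at most $k_n$ has dimension at most $k_n$. Also θ ≤ 1 and N ≤ 2k. Apply (6) with $t=2\sqrt{k_n}$ and take a union bound. Except with probability $\sum_ne^{-k_n}<0.2$,

$$\|G\nu\|\le5\sqrt{k_n}\,\|\nu\|_g\qquad(\nu\in\mathcal S_\sigma,\ \sigma\in\mathcal N_{k_n},\ n\ge0).$$

Next, $|\mathcal N_k|\le(eq)^R$. Apply (7) with s = 1/(eq), noting that deleting columns cannot decrease $\sigma_{\min}$. Except with probability 1/e,

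$$\|G\nu\|\ge\frac{\sqrt k}{11q^2}\|\nu\|_g\qquad(\nu\in\mathcal S_\sigma,\ \sigma\in\mathcal N_k).$$

Fix G with both properties.

Let μ have degree k and norm 1. Approximate it by $\nu_0$ using $\mathcal N_k$. The remainder has degree 2k and norm at most η. Approximate the remainder by $\nu_1$ using $\mathcal N_{2k}$, and continue. This gives

$$\mu=\sum_{n\ge0}\nu_n,\qquad \|\nu_n\|_g\le(1+\eta)\eta^n,\qquad\|\nu_0\|_g\ge1-\eta .$$

Therefore

$$\|G(\mu-\nu_0)\|\le5(1+\eta)\sqrt k\sum_{n\ge1}(\sqrt2\,\eta)^n\le8\eta\sqrt k .$$

It follows that $\sqrt k/(13q^2)\le\|G\mu\|\le6\sqrt k$, which gives the stated ratio. ∎

### C. Key Observation

For Im z > 0, define

$$F_\mu(z)=\Big\langle\mu,\frac1{z-\cdot}\Big\rangle=-j\int_0^\infty\hat\mu(\omega)e^{jz\omega}\,d\omega,\qquad P_\tau(z)=\prod_{t\in\tau}(z-t). \tag{8}$$

By partial fractions, $\mu\mapsto F_\mu$ identifies $\mathcal D_\tau$ with the functions $Q/P_\tau$, where Q is a real polynomial of degree less than k.

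Let σ be another multiset of size k. Keeping the numerator and changing the denominator defines a linear map $T:\mathcal D_\tau\to\mathcal D_\sigma$, with

$$F_{T\mu-\mu}=\Big(\frac{P_\tau}{P_\sigma}-1\Big)F_\mu . \tag{9}$$

Thus a single scalar function compares the two subspaces. The amplitudes, which can be enormous when delays collide, do not appear in it. It remains to count the polynomials $P_\tau$ up to small relative error.

For a half-open interval I with center $a_I$, put

$$m_r(I)=\sum_{t\in\tau\cap I}\Big(\frac{t-a_I}{|I|}\Big)^r,\qquad r\ge0 .$$

For 0 < δ ≤ 1, the *δ-profile* of τ on I consists of the count $m_0(I)$ and the nearest integers to $m_r(I)/\delta$ for all r ≥ 1. Ties are broken by a fixed rule. Define

$$\mathcal E(M,X)=M\log^2(e+X/M).$$

This function is homogeneous of degree one, nondecreasing in both variables, and concave in X. The Appendix shows that, on M given disjoint intervals, multisets of size k have at most

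$$\exp\big(C\,\mathcal E(M,k/\delta)\big) \tag{10}$$

joint δ-profiles.

Suppose that τ and σ have the same δ-profile on I. Write Δ for the difference between their values of a quantity, so that $|\Delta m_r(I)|\le\delta$. Put $w=|I|/(z-a_I)$ and assume |w| ≤ 2/3. Expanding the logarithm shows that the points in I contribute a factor $e^{-E_I}$ to $P_\tau/P_\sigma$, where

$$E_I=\sum_{r\ge1}\frac{\Delta m_r(I)}r\,w^r,\qquad|E_I|\le2\delta,\qquad|E_I-\Delta m_1(I)w|\le2\delta|w|^2. \tag{11}$$

The first-order terms decay too slowly to be summed absolutely, so we record their partial sums as well. Cover [0,L) by cells $I_i=[(i-1)\ell,i\ell)$, 1 ≤ i ≤ M. Put $s_i=\sum_{l\le i}m_1(I_l)$ and $s_0=0$. The *signature* of τ consists of its δ-profiles on the cells and the nearest integers to all $s_i/\delta$.

*Proposition 2:* Let 0 < δ ≤ 1/100.

1) Multisets of size k have at most $\exp(C\,\mathcal E(M,k/\delta))$ signatures.
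2) Suppose that τ and σ have the same signature. For any run of consecutive cells whose centers are at distance at least 3ℓ/2 from z, we have $|\sum_iE_{I_i}|\le14\delta$. In particular, $|P_\tau/P_\sigma-1|\le100\delta$ whenever Im z ≥ 2ℓ.

*Proof:* Given the rounded values of $s_{i-1}/\delta$ and $m_1(I_i)/\delta$, there are at most three choices for that of $s_i/\delta$. So part 1 follows from (10).

For part 2, let the run be p ≤ i ≤ p′, and put $w_i=\ell/(z-a_{I_i})$. The centers are spaced by ℓ and $|w_i|\le2/3$, so

$$\sum_i|w_i|^2\le2\Big(\frac49+\frac49+\sum_{n\ge2}n^{-2}\Big)<4 .$$

We have $w_i-w_{i+1}=-w_iw_{i+1}$ and $|\Delta s_i|\le\delta$. Summation by parts gives

$$\Big|\sum_i\Delta m_1(I_i)w_i\Big|\le\delta\Big(|w_p|+|w_{p'}|+\sum_{p\le i<p'}|w_iw_{i+1}|\Big)\le6\delta .$$

By (11), the remaining terms contribute at most 8δ. The last assertion follows from $|e^{-E}-1|\le2|E|$ for |E| ≤ 1. ∎

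## IV. Pulses of Type A

### A. A Causal Estimate

In the frequency variable, (9) is a causal convolution. A bound for one exponential weight therefore holds for every weight that decreases faster.

*Proposition 3:* Let b > 0 and let $g(\omega)e^{b\omega}$ be nonincreasing. If $|P_\tau/P_\sigma-1|\le\eta$ on the line Im z = b, then

$$\|T\mu-\mu\|_g\le\eta\|\mu\|_g\qquad\text{for all }\mu\in\mathcal S_\tau .$$

*Proof:* The function $H=P_\tau/P_\sigma-1$ is rational, has only real poles, and vanishes at infinity. Hence $H(z)=\int_0^\infty h(\omega)e^{jz\omega}d\omega$ for a function h of polynomial growth. By (8) and (9), the distribution ρ = Tμ − μ satisfies

$$\hat\rho(\omega)=\int_0^\omega h(\omega-\xi)\hat\mu(\xi)\,d\xi .$$

Fix 0 < Ω ≤ ∞. On (0,Ω), the function $e^{-b\omega}\hat\rho$ equals the convolution of $1_{(0,\infty)}e^{-b\omega}h$ with $1_{(0,\Omega)}e^{-b\omega}\hat\mu$. The Fourier transform of the first factor is bounded by η. Plancherel's theorem gives

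$$\int_0^\Omega|\hat\rho|^2e^{-2b\omega}d\omega\le\eta^2\int_0^\Omega|\hat\mu|^2e^{-2b\omega}d\omega .$$

Each nonempty level set $\{g^2e^{2b\omega}>s\}$ is such an interval, up to an endpoint. Integrating over s > 0 proves the claim. ∎

### B. Sampling Theorem

*Theorem 1:* There is an absolute constant $C_1$ with the following property. Let v have type A and let L > 0. Let k ≥ 2 and R be integers with $C_1\log(ek)\le R\le k$, and put q = k/R. Then some $G:\mathcal H_v\to\mathbb R^{k+R}$ has ratio at most

$$10^4q^4\;\Theta\Big(\frac{C_1L\log(eq)}R\Big)^2 \tag{12}$$

in degree k. In particular, for $v=|\hat\phi|$ and k = 2K, the class $\mathcal X_{K,L}$ has a sampling operator with 2K + R samples and stability ratio at most (12).

*Proof:* Let c be a small absolute constant, chosen below. Put

$$\Lambda=\log(eq),\quad\eta=10^{-3}q^{-2},\quad\delta=\eta/100,\quad M=\lfloor cR/\Lambda\rfloor,\quad\ell=L/M,\quad b=2\ell .$$

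With $C_1=4/c$, we have $M\ge cR/(2\Lambda)\ge1$ and $b\le C_1L\Lambda/R$. Define

$$g(\omega)=\sup_{\omega'\ge\omega}v(\omega')e^{b(\omega'-\omega)} .$$

Then $ge^{b\omega}$ is nonincreasing, and v ≤ g ≤ Θ(b)v by (3).

For k′ ≥ k, let $\mathcal N_{k'}$ contain one multiset of size k′ for each signature that occurs. By Propositions 2 and 3, it has the approximation property of Definition 4.

We have $k/(M\delta)\le2\cdot10^5q^3\Lambda/c$. Concavity of $\mathcal E$ then gives

$$\log|\mathcal N_{k'}|\le\frac{k'}k\,C\,\mathcal E(M,k/\delta)\le\frac{k'}k\,C\,c\log^2(1/c)\,R\Lambda .$$

For small c, this is at most k′Λ/q. Thus g is (η,Λ/q)-thin from degree k. Apply Proposition 1 and pass from g to v. ∎

For the sinc pulse sin(πt)/(πt), the bound reads

$$\log\kappa\le C\Big(1+\frac LR\Big)\log\frac{2eK}R. \tag{13}$$

The filter in this case is the exponential taper $e^{-b|\omega|}$ on the band [−π,π].

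For each fixed K, the same estimate gives stable sampling with no extra samples.

*Proposition 4:* Suppose that $\omega^{2K-1}\hat\phi\in L^2$, and that $|\hat\phi|$ is bounded away from zero on some interval (0,Ω]. Then $\mathcal X_{K,L}$ has a stable sampling operator with 2K samples.

*Proof:* Put k = 2K, b = 3kL and $g=e^{-b\omega}1_{(0,\Omega]}$. Let σ consist of k zeros. On Im z = b, we have $|P_\tau/P_\sigma-1|\le e^{1/3}-1<1/2$ for every τ. By Proposition 3, the orthogonal projection onto $\mathcal S_\sigma$ has ratio at most 4/3 in degree k. It defines a sampling operator through (5).

It remains to compare the norms $\|\cdot\|_g$ and $\|\cdot\|_v$ in degree k. The divided differences at $t_1,\dots,t_r$, for 1 ≤ r ≤ k, form a basis of $\mathcal D_\tau$. Their Fourier transforms are continuous in the nodes and bounded by $|\omega|^{r-1}$. Both norms are therefore continuous on the compact set of nodes in $[0,L]^k$ and unit coefficient vectors. They are positive there because $\hat\mu$ is analytic and nonzero. Hence they are equivalent. ∎

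### C. Applications

*Noisy samples.* Scale A so that β = 1, and let y = Ax + e. Any $x'\in\mathcal X_{K,L}$ with $\|Ax'-y\|\le\|e\|$ satisfies $\|x'-x\|\le2\sqrt\kappa\,\|e\|$.

*Line spectra.* The real and imaginary parts of a signal with complex amplitudes both lie in $\mathcal X_{K,L}$. Thus (2) extends to complex amplitudes with the same constants. In the range of Theorem 1, the sums of K sinusoids in Example 2 are stably determined by 2K + R complex linear measurements, with the bound (13) and no frequency gap.

*Piecewise polynomials.* Fix an interval [0,L′] with L′ < L. Consider signals f∗φ, where φ has type A and f is supported on this interval with at most K polynomial pieces of degree less than d. The d-th derivative μ of a difference of two such functions has degree 2Kd. The relevant weight is $|\hat\phi|\omega^{-d}$, which satisfies (3) with the same Θ. Theorem 1 with k = 2Kd gives stable sampling with 2Kd + R samples. This is to be compared with the lower bound (2K − 1)d in [3].

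## V. Pulses of Type B

For slowly decaying spectra, no bounded filter makes $ge^{b\omega}$ nonincreasing for large b. Fine details of the delays can then be visible. We show that they matter only where the delays are crowded.

### A. Multiscale Signatures

For y > 0, define the local density

$$D_y(u)=\sum_{t\in\tau}\frac{y^2}{y^2+(u-t)^2}.$$

It is nondecreasing in y.

*Proposition 5:* For $\mu\in\mathcal D_\tau$,

$$|F_\mu(u+jy)|^2\le e^{8D_y(u)}\int_{\mathbb R}|F_\mu(u'+2jy)|^2\frac{y\,du'}{\pi(y^2+(u-u')^2)}. \tag{14}$$

*Proof:* Let $B(z)=\prod_{t\in\tau}(z-t)/(z-t-4jy)$. The product $F_\mu B$ is analytic and bounded on Im z ≤ 2y, and |B| = 1 on the boundary of this half-plane. The Poisson formula and the Cauchy–Schwarz inequality bound $|F_\mu B|^2$ at u + jy by the integral in (14). Finally,

$$|B(u+jy)|^{-2}=\prod_{t\in\tau}\Big(1+\frac{8y^2}{y^2+(u-t)^2}\Big)\le e^{8D_y(u)}.\qquad∎$$

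Fix γ > 0 and J ≥ 1. For n ≥ 0, put $\ell_n=2^{-n}\ell$ and $J_n=J(n+1)^{1+\gamma/2}$. The intervals of *level n* are $[i\ell_n,(i+1)\ell_n)$, i ∈ ℤ.

Call an interval of level n *crowded* if $D_{2\ell_n}>J_n$ somewhere on it. The parent of a crowded interval is crowded. For each crowded interval of level n, *mark* the six intervals of level n + 1 contained in it or in its two neighbors.

The *fine signature* of τ consists of its signature, its list of crowded intervals, and its $(\delta/n^2)$-profiles on the marked intervals of each level n ≥ 1.

*Proposition 6:* Let 0 < δ ≤ 1/100.

1) The logarithm of the number of fine signatures of multisets of size k is at most
$$Ck\Big[\mathcal E\Big(\frac Mk,\frac1\delta\Big)+\sum_{n\ge0}\mathcal E\Big(\frac{60}{J_n},\frac{(n+1)^2}\delta\Big)\Big]. \tag{15}$$
2) Suppose that τ and σ have the same fine signature. If $\ell_n\le y<2\ell_n$ and u lies in a crowded interval of level n, then $|P_\tau/P_\sigma-1|\le100\delta$ at u + jy.

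*Proof:* For each t, the suprema of $4\ell_n^2/(4\ell_n^2+(u-t)^2)$ over the intervals of level n sum to at most $1+2\sum_{i\ge0}4/(4+i^2)<10$. So at most $10k/J_n$ intervals of level n are crowded, and at most $60k/J_n$ intervals of level n + 1 are marked.

If k ≤ J, nothing is crowded. Otherwise, every crowded interval of level 0 is within distance $2\ell\sqrt{k/J}$ of [0,L). This leaves at most M + 6k/J candidates. Each crowded interval allows four choices for its set of crowded children. Hence there are at most $2^{M+6k/J}\prod_n4^{10k/J_n}$ lists. Given the list, apply Proposition 2 at level 0 and (10) at the other levels. This proves part 1.

For part 2, let $U_m$ be the union of the level-m interval containing u and its two neighbors. We bound the exponent in $P_\tau/P_\sigma$ piece by piece.

The cells outside $U_0$ form at most two runs. By Proposition 2, they contribute at most 28δ.

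For 1 ≤ m ≤ n + 1, the set $U_{m-1}\setminus U_m$ consists of three marked intervals of level m. Their centers are at distance at least $3\ell_m/2$ from u. By (11), they contribute at most $6\delta/m^2$.

The set $U_{n+1}$ also consists of three marked intervals. Since $y\ge2\ell_{n+1}$, they contribute at most 6δ.

The total is less than 44δ, which proves the claim. ∎

### B. The Main Theorem

*Theorem 2:* Let φ have type A or type B, and let ε, λ > 0. There is a finite $\kappa_0=\kappa_0(\phi,\varepsilon,\lambda)$ such that, for every K ≥ 1 and 0 < L ≤ λK, the class $\mathcal X_{K,L}$ has a sampling operator with at most (2 + ε)K samples and stability ratio at most $\kappa_0$.

*Proof:* We may assume ε ≤ 1 and L = λK. For both types, v decays faster than any power and is bounded away from zero near the origin. So Proposition 4 handles any finite set of values of K, and we may take K large. Put k = 2K and R = ⌊εK⌋. Then q = k/R ≤ 4/ε and L/R ≤ 2λ/ε. For type A, the result follows from Theorem 1.

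Let v have type B. After replacing it by a comparable weight, we may assume $v^2=\int e^{-2y\omega}dW(y)$. Put

$$\eta=10^{-3}(\varepsilon/4)^2,\qquad\eta_1=\eta/3,\qquad\delta=\eta_1/100 .$$

By Proposition 1, it suffices to find a weight g, comparable to v and independent of K, that is (η,ε/4)-thin from degree k for all large K.

*Step 1: The finite families.* The series in (15) converges, and it tends to zero as J → ∞. Also $\mathcal E(s,1/\delta)\to0$ as s → 0. With M = ⌈L/ℓ⌉ and k′ ≥ k, we have M/k′ ≤ λ/(2ℓ) + 1/k.

We can therefore fix J and ℓ, independently of K, so that for large K there are at most $e^{\varepsilon k'/4}$ fine signatures of size k′. Let $\mathcal N_{k'}$ contain one multiset for each of them.

*Step 2: An estimate at each height.* Let $\mu\in\mathcal D_\tau$ have degree k′. Choose $\sigma\in\mathcal N_{k'}$ with the same fine signature as τ, and put ν = Tμ. Write

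$$\|\mu\|_{(y)}^2=\int_0^\infty|\hat\mu|^2e^{-2y\omega}d\omega=\frac1{2\pi}\int_{\mathbb R}|F_\mu(u+jy)|^2du .$$

For y ≥ 2ℓ, Proposition 2 and (9) give $\|\nu-\mu\|_{(y)}\le\eta_1\|\mu\|_{(y)}$.

For y < 2ℓ, define n(y) by $\ell_{n(y)}\le y<2\ell_{n(y)}$. On the crowded intervals of this level, use Proposition 6 and (9). Elsewhere, both τ and σ have $D_y\le J_{n(y)}$, so we apply (14) to μ and to ν. Integrating in u gives

$$\|\nu-\mu\|_{(y)}^2\le\eta_1^2\|\mu\|_{(y)}^2+2e^{8J_{n(y)}}\big(\|\mu\|_{(2y)}^2+\|\nu\|_{(2y)}^2\big). \tag{16}$$

*Step 3: The filter.* Put

$$h(\omega)=2\int_{(0,2\ell)}e^{8J_{n(y)}}e^{-4y\omega}\,dW(y).$$

We claim that $h(\omega)=o(v(\omega)^2)$ as ω → ∞. For s ≥ 1 and 1/s ≤ y < 2ℓ,

$$e^{8J_{n(y)}}\le\vartheta(s):=\exp\big(C'(1+\log s)^{1+\gamma/2}\big),$$

where C′ depends only on J, ℓ and γ. Moreover, $W((0,y])\le e^4v(2/y)^2$.

For ω ≥ 1, split the integral at the points $y=1/(2^i\omega)$, i ≥ 0. Using (4) and the monotonicity of v, we obtain

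$$h(\omega)\le C\sum_{i\ge0}\vartheta(2^{i+1}\omega)\,v(2^{i+1}\omega)^2\le C\,C_v^2\,v(\omega)^2\sum_{i\ge0}\vartheta(2^{i+1}\omega)\,e^{-2\log^{1+\gamma}(2^i\omega)} .$$

The last series converges and tends to zero as ω → ∞. This proves the claim. The function h is also bounded, since $h(\omega)\le h(0)\le e^{8\ell}h(1)$.

Choose b ≥ 2ℓ with W((0,b]) > 0. By the claim, there is a constant $\Lambda_0$ such that

$$g(\omega)^2=v(\omega)^2+\Lambda_0e^{-2b\omega}\qquad\text{satisfies}\qquad h\le\eta_1^2g^2 .$$

Since $e^{-2b\omega}\le v(\omega)^2/W((0,b])$, the weights g and v are comparable. None of these choices depends on K.

*Step 4: Conclusion.* Integrate the estimates of Step 2 against W together with a point mass $\Lambda_0$ at b. All the norms involved are finite, and

$$\|\nu-\mu\|_g^2\le\eta_1^2\big(2\|\mu\|_g^2+\|\nu\|_g^2\big)\le\eta_1^2\big(4\|\mu\|_g^2+2\|\nu-\mu\|_g^2\big).$$

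Hence $\|\nu-\mu\|_g\le3\eta_1\|\mu\|_g=\eta\|\mu\|_g$. So g is (η,ε/4)-thin from degree k. ∎

### C. Case Study: The Critical Decay of the Spectrum

Some decay of the spectrum is necessary, even if we allow any fixed number of samples per echo.

*Theorem 3:* Let $v=|\hat\phi|$ be bounded, positive and nonincreasing, with $\log(1/v(\omega))=o(\log^2\omega)$ as ω → ∞. Suppose that, for each K, the class $\mathcal X_{K,1}$ has a stable sampling operator with $N_K$ samples and ratio $\kappa_K$. Then

$$\frac{N_K}K\log(1+2\sqrt{\kappa_K})\to\infty .$$

In particular, $N_K/K$ and $\kappa_K$ cannot both be bounded.

*Proof:* Put r = K − 1. For small h > 0, the r-th finite difference $f_h$ of φ, with delays 0, h, …, rh, belongs to $\mathcal X_{K,1}$.

Suppose that $\omega^rv\notin L^2$. Then $\|f_h\|/h^r\to\infty$ by Fatou's lemma. On the other hand, $\langle f_h,\psi\rangle=O(h^r)$ for every bandlimited ψ. So $f_h/\|f_h\|$ tends weakly to zero, which contradicts stability.

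Therefore $\phi^{(r)}\in L^2$. The translates $x_t$, 0 ≤ t < 1, of $\phi^{(r)}/\|\phi^{(r)}\|$ lie in the closure of $\mathcal X_{K,1}$, where (2) still holds. Their correlation is

$$\rho(t)=\langle x_0,x_t\rangle=\int_0^\infty p(\omega)\cos(\omega t)\,d\omega,\qquad p=\omega^{2r}v^2/Z,$$

where Z normalizes p to have integral 1. By monotonicity, $Z\ge\xi^{2r+1}v(\xi)^2/(2K)$ for every ξ > 0.

Fix a > 0 and put $\Omega=e^{aK}$. For ω ≥ Ω, the choice ξ = ω gives p(ω) ≤ 2K/Ω. For ω < Ω, the choice ξ = Ω² gives

$$p(\omega)\le2K\,\Omega^{-2K}\frac{\sup v^2}{v(\Omega^2)^2}=2K\,e^{-2aK^2+o(K^2)} .$$

So p ≤ 2K/Ω everywhere when K is large. By Plancherel's theorem,

$$\int_{\mathbb R}\rho^2=\pi\int_0^\infty p^2\le2\pi K/\Omega .$$

The set where ρ > 1/2 thus has measure at most 8πK/Ω. A greedy choice gives at least Ω/(8πK) translates at mutual distance at least 1.

Their samples are $\sqrt\alpha$-separated points in a ball of radius $\sqrt\beta$ in $\mathbb R^{N_K}$. Comparing volumes gives $e^{aK}/(8\pi K)\le(1+2\sqrt{\kappa_K})^{N_K}$. Since a is arbitrary, the result follows. ∎

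The exponent 2 is sharp. For p > 1, let $\hat\phi_p(\omega)=\exp(-f_p(|\omega|))$, where

$$f_p(\omega)=p\int_0^1(1-e^{-y\omega})\log^{p-1}(1/y)\,\frac{dy}y\;\sim\;\log^p\omega\qquad(\omega\to\infty).$$

This is a Bernstein function, so $e^{-2f_p}$ is completely monotone [18]. Restricting the integral to 1/(2ω) ≤ y ≤ 1/ω shows that $f_p(2\omega)-f_p(\omega)\ge c\log^{p-1}\omega$ for ω ≥ 1, with c > 0.

Hence $\phi_p$ has type B when p > 2, and (2 + ε)K samples give a bounded ratio. When 1 < p < 2, each class $\mathcal X_{K,L}$ can still be sampled stably by Proposition 4. By Theorem 3, however, no scheme with O(K) samples has a bounded ratio when L ≥ 1.

## VI. Stability at the Minimum Sampling Requirement

We now show that the extra samples in Theorem 2 are needed. Suppose that the integer translates of φ form a Riesz sequence:

$$\alpha_0\|c\|^2\le\Big\|\sum_nc_n\phi(\cdot-n)\Big\|^2\le\beta_0\|c\|^2,\qquad\kappa_\phi=\beta_0/\alpha_0 .$$

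For the sinc pulse, $\kappa_\phi=1$. The assumption also holds for the Gaussian and Lorentzian pulses.

*Theorem 4:* Under this assumption, let L ≥ 4K. Let A be a real sampling operator for $\mathcal X_{K,L}$ with 2K + R samples and stability ratio κ.

1) If R = 0, then $\kappa\ge2^K/\kappa_\phi$.
2) If 0 ≤ R < 2K, then $\kappa\ge2K/((R+1)\kappa_\phi)$.

*Proof:* Put $\boldsymbol a(t)=A\phi(\cdot-t)$. This vector depends continuously on t.

For part 1, the determinant of $\boldsymbol a(t_1),\dots,\boldsymbol a(t_{2K})$ never vanishes on the connected set $0\le t_1<\dots<t_{2K}<L$. After changing the sign of one sample, we may assume that it is positive. Let d(S) be its value on a 2K-element set $S\subset\{0,\dots,4K-1\}$, taken in increasing order.

Every column has norm at most $\sqrt{\beta\beta_0}$. Every such matrix has least singular value at least $\sqrt{\alpha\alpha_0}$. By Cramer's rule, if S and S′ differ by one exchange, then

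$$|\log d(S)-\log d(S')|\le\tfrac12\log(\kappa\kappa_\phi). \tag{17}$$

Split the 4K integers into four consecutive groups of sizes 2K − 1, K, 1 and K. For $n=(n_1,n_2,n_3,n_4)$ with sum 2K, let Φ(n) = log d(S), where S contains the first $n_i$ elements of group i. For 0 ≤ i, l < K, put

$$n(i,l)=(2K-2-i-l,\;i,\;0,\;l),\qquad\Phi_{ab}=\Phi(n(i,l)+e_a+e_b),$$

where $e_1,\dots,e_4$ are the coordinate vectors. The three-term Plücker relation is

$$e^{\Phi_{13}+\Phi_{24}}=e^{\Phi_{12}+\Phi_{34}}+e^{\Phi_{14}+\Phi_{23}} .$$

The inequality of arithmetic and geometric means turns it into

$$\big[(\Phi_{13}-\Phi_{12})-(\Phi_{34}-\Phi_{24})\big]+\big[(\Phi_{13}-\Phi_{14})-(\Phi_{23}-\Phi_{24})\big]\ge2\log2 .$$

Since $n(i,l)+e_4=n(i,l+1)+e_1$, the first bracket telescopes when summed over l. Since $n(i,l)+e_2=n(i+1,l)+e_1$, the second telescopes when summed over i. By (17), each telescoped sum is at most $\log(\kappa\kappa_\phi)$. Summing over all K² pairs gives

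$$2K\log(\kappa\kappa_\phi)\ge2K^2\log2,$$

which is part 1.

For part 2, the vectors $\boldsymbol a(0),\dots,\boldsymbol a(2K+R)$ satisfy a nontrivial linear relation. Split its coefficient vector as c′ + c″, where c′ keeps the 2K entries of largest magnitude. Then $\|c''\|^2\le\frac{R+1}{2K}\|c'\|^2$. Both parts give signals with at most 2K echoes, and their samples are opposite. Therefore

$$\alpha\alpha_0\|c'\|^2\le\beta\beta_0\|c''\|^2,$$

which proves the claim. ∎

## VII. Conclusions

For pulses of type A or B and delay intervals of length O(K), any fixed fractional oversampling of the rate of innovation gives a stability ratio independent of K. No separation of the delays is needed. For the sinc, Gaussian and Lorentzian pulses with 4K ≤ L = O(K), the converse holds as well: a bounded ratio requires an excess proportional to K, and with no excess the ratio is exponential.

Several questions remain open. For the sinc pulse and L proportional to K, the best ratio with εK extra samples lies between a multiple of 1/ε and $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ for large K. We have not closed this gap, nor treated the critical decay $\exp(-\log^2\omega)$. Finally, our operators are random, and an efficient reconstruction algorithm for them is still to be found.

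## Appendix

We prove (10). The counts $k_1,\dots,k_M$ on the M intervals sum to at most k. They can be chosen in at most

$$\binom{k+M}M\le\big(e(1+k/M)\big)^M$$

ways.

Fix the counts. On the i-th interval, $|m_r|\le2^{-r}k_i$. The nearest integer to a number in [−X,X] takes at most 1 + 4X values. So the logarithm of the number of profiles on this interval is at most

$$\sum_{r\ge1}\log\big(1+2^{2-r}k_i/\delta\big)\le C\log^2(e+k_i/\delta).$$

Indeed, there are $O(\log(e+k_i/\delta))$ terms with $2^r\le4k_i/\delta$, each of size $O(\log(e+k_i/\delta))$. The remaining terms have a bounded sum.

The function log²(e + X) is concave for X ≥ 0. By Jensen's inequality, the sum over the intervals is at most $C\,\mathcal E(M,k/\delta)$. Since δ ≤ 1, the logarithm of the number of count vectors obeys the same bound. ∎
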